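\documentclass[10pt]{article}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Ch}{\mathrm{Ch}}

\begin{document}

\title{\bf Positivity of the Overlap in a Gaussian Field\\
and Its Sharp Threshold in the SK Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a Gaussian external field is enough, by itself, to make the
overlap of a spin system essentially non-negative. For any Hamiltonian on $N$
Ising spins, with an independent Gaussian field of variance $x$ per site, the
averaged probability that the overlap is below $-\eps$ is at most
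$K_\eps/\sqrt{Nx}$. No other perturbation is added, no parameter is averaged
over, and the Ghirlanda-Guerra identities are not used. Among bounds valid for
all Hamiltonians, the order in $Nx$ is optimal. For the Sherrington-Kirkpatrick
(SK) model at fixed $\beta>1$ in a vanishing field, we deduce that negative
overlaps disappear if and only if $Nx\to\infty$. We also find the critical
exponent and the amplitude of every overlap monomial of the SK model, as
$N\to\infty$ and then $\beta\downarrow1$, uniformly over vanishing Gaussian
fields.
\end{abstract}

\section{Introduction}

A large part of Parisi's description of the SK model \cite{mpv} is now
rigorous. The free energy is known \cite{tparisi}, replica symmetry is fully
broken in zero field at all low temperatures \cite{lopatto}, and the law of the
overlaps has been identified at every fixed external field \cite{al}. The
theory also prescribes that an infinitesimal field removes the negative half of
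the overlap distribution. Agostini, Barra and De Sanctis \cite{abd} studied this
transition with a Gaussian field of variance $x=y^2/N$. They obtained the strict
positivity of the \emph{average} overlap below the critical temperature, for
small $y$ and for $y=\beta$, without the Ghirlanda-Guerra identities. Here we
prove the positivity of the overlap \emph{itself}, again from the field alone,
for every Hamiltonian and as soon as $Nx\to\infty$.

Three earlier results are closest to ours. Talagrand's positivity principle
\cite[Section 6.6]{tbook}, in the general form given by Panchenko \cite{pnote},
applies to arbitrary Hamiltonians. It rests on the extended Ghirlanda-Guerra
identities, so it requires a perturbation with $p$-spin terms of all orders and
an average over their coefficients. For a fixed non-zero field, Talagrand
\cite[Chapter 14]{tbook2} and Chen \cite[Theorem 7]{chen} proved that negative
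overlaps are exponentially rare in even mixed $p$-spin models and in some other
convex ones. Where it applies, this is stronger than our bound. It cannot hold
for the SK model in a vanishing field, where reversing one replica costs only
$o(N)$. Finally, Aronow and Lopatto \cite{al} determine the limiting signed
overlap array of even models at each fixed deterministic field. By reweighting,
their zero-field theorem also describes $x=y^2/N$ with $y$ fixed. None of these
statements covers the range $1/N\ll x\ll1$ in the SK model, or a general
Hamiltonian in a field of any strength.

We establish the following.
\begin{enumerate}
\item For any Hamiltonian, overlaps below $-\eps$ have averaged probability
$O(1/\sqrt{Nx})$, and typically cost a free energy at least of order
$\sqrt{Nx}$. Both orders are attained by some Hamiltonians
(Theorem \ref{main}).
\item For any Hamiltonian and fixed $x>0$, limiting overlap laws give no mass to
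$[-1,0]$ (Theorem \ref{strict}).
\item In the SK model at $\beta>1$, a vanishing field, Gaussian or uniform,
removes the negative overlaps exactly when $Nx\to\infty$
(Theorem \ref{threshold}).
\item Just below the critical temperature of the SK model, one explicit formula
gives the leading behavior of all overlap monomials in all vanishing Gaussian
fields, the limit $N\to\infty$ being taken first (Theorem \ref{critical}).
\end{enumerate}

The first point is the main one. Its proof starts from the observation that two
replicas which repel each other have a larger free energy in independent fields
than in a common field. This suppresses negative overlaps outside a bounded
number of directions, and along those directions the field aligns the replicas.
Section \ref{def} contains the notation and the known facts we need. Positivity
is proven in Section \ref{pos} and the critical indices are computed in Section
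\ref{exp}. Section \ref{final} lists what remains open.

\section{Model, notation, known results}\label{def}

Let $H_N$ be a Hamiltonian on $\{-1,+1\}^N$, possibly random, and let
$J_1,\dots,J_N$ be independent standard Gaussian variables, independent of $H_N$.
For $x\ge0$ we denote by $\omega_x$ the Gibbs state with weights proportional to
$$
\exp\Big(-\beta H_N(\sigma)+\sqrt x\sum_{i=1}^NJ_i\sigma_i\Big)\ ,
$$
and by $\Omega_x$ the product state of any number of replicas. We put
$\langle\cdot\rangle_x=\E\,\Omega_x(\cdot)$, where $\E$ and $\PP$ refer to the
quenched variables. The overlaps are $q_{ab}=N^{-1}\sum_i\sigma_i^a\sigma_i^b$,
and $q^-_{ab}=\max(-q_{ab},0)$. The SK model is the case
$$
H_N(\sigma)=-\frac1{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j\ ,
$$
with independent standard Gaussian $J_{ij}$. Its critical point is $\beta=1$,
and as in \cite{abd} we set $\tau=(\beta^2-1)/2$. The letter $z$ denotes a
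standard Gaussian variable. Constants $C$ may change from line to line.

The proof of the main theorem needs a class of systems that is closed under
conditioning and projection.

\begin{definition}\label{system}
Let $\nu$ be a probability measure on the unit ball of $\R^n$, let $y>0$, and
let $g$ be a standard Gaussian vector in $\R^n$. The {\bf system} $(\nu,y)$ is
the random state
$$
\omega(dv)=\rho_v(g)\,\nu(dv)\ ,\qquad \rho_v(g)=e^{y\,g\cdot v-F(g)}\ ,\qquad
F(g)=\ln\int e^{y\,g\cdot v}\,\nu(dv)\ .
$$
Its overlaps are $q_{ab}=v^a\cdot v^b$, and $\Omega$, $\langle\cdot\rangle$ are
defined as above.
\end{definition}
Conditionally on $H_N$, a spin system is of this form, with $v=\sigma/\sqrt N$,
$y=\sqrt{Nx}$, and $\nu$ the image of $\omega_0$.

\subsection{Some standard facts}

Nothing in this subsection is needed for Theorems \ref{main} and \ref{strict}.
The first fact is the streaming equation \cite{guerra,abd}, which follows from
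Gaussian integration by parts.

\begin{proposition}\label{stream}
If $\phi$ is a function of the overlaps of $s$ replicas, then
$\partial_x\langle\phi\rangle_x=N\langle\mathcal D\phi\rangle_x$, where
$$
\mathcal D\phi=\phi\,\Big(\sum_{a<b\le s}q_{ab}-s\sum_{a\le s}q_{a,s+1}
+\frac{s(s+1)}2\,q_{s+1,s+2}\Big)\ .
$$
\end{proposition}

For the SK model in zero field, with partition function $Z_N$, the quantity
$N^{-1}\ln Z_N$ converges in probability to the Parisi pressure $\alpha(\beta)$
\cite{tparisi}. One has $\alpha(1)=\ln2+1/4$ \cite{alr}. Moreover $\alpha$ is
differentiable \cite{pdiff}, with
$$
\alpha'(\beta)=\frac\beta2(1-m_2)\ ,\qquad m_2=\int t^2\,\mu(dt)\ ,
$$
where $\mu$ is the Parisi measure. We recall two known consequences of this
theory, with proofs, since we need them in a vanishing field. The first is a
Ghirlanda-Guerra identity \cite{gg}, obtained as in \cite{pgg}.

\begin{proposition}\label{known}
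Consider the SK model with $\beta>1$ and $x_N\to0$. For every bounded $f$,
\begin{equation}\label{GG}
\langle f(q_{12})(2q_{13}^2-q_{12}^2-m_2)\rangle_{x_N}\to0\ ,
\end{equation}
and in particular $\langle q_{12}^2\rangle_{x_N}\to m_2$. The same is true if
every $J_i$ is replaced by $1$. Moreover
\begin{equation}\label{m2}
m_2\ge(1-1/\beta)^2\ .
\end{equation}
\end{proposition}
\textbf{Proof} The field changes $N^{-1}\ln Z_N$ by $o(1)$ at every temperature.
The differentiability of $\alpha$ and the Chernoff bound then show that
$-H_N/N\to\alpha'(\beta)$ in probability under $\langle\cdot\rangle_{x_N}$. The
convergence holds in $L^1$, because $\max|H_N|/N$ is bounded in $L^2$.
Integration by parts gives
$$
-\frac1N\langle H_N(\sigma^1)f(q_{12})\rangle_{x_N}
=\frac\beta2\langle f(q_{12})(1+q_{12}^2-2q_{13}^2)\rangle_{x_N}\ ,
$$
and (\ref{GG}) follows.

Let $\Phi$ solve the Parisi equation
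$\partial_t\Phi=-\frac{\beta^2}2(\Phi''+\mu([0,t])(\Phi')^2)$ with
$\Phi(1,\cdot)=\ln\cosh$. Let
$dX_t=\beta^2\mu([0,t])\Phi'(t,X_t)\,dt+\beta\,dB_t$ with $X_0=0$, and put
$\Gamma(t)=\E\,\Phi'(t,X_t)^2$. The support of $\mu$ contains $0$, and on it
$\Gamma(t)=t$ and $\Gamma'(t)\le1$; see \cite[Theorems 1 and 5]{ac} and
\cite[Proposition 1]{chen}. By It\^o's formula \cite[Section 2.2]{al},
$\Gamma'(t)=\beta^2\,\E\,\Phi''(t,X_t)^2$ and
$$
\Phi''(0,0)=1-\Gamma(1)+\int_0^1\mu([0,t])\Gamma'(t)\,dt
=1-\int\Gamma\,d\mu=1-\int t\,\mu(dt)\ .
$$
Hence $\Gamma'(0)\le1$ gives $\int t\,\mu(dt)\ge1-1/\beta$, which implies
(\ref{m2}). $\Box$

\section{Positivity of the overlap}\label{pos}

\subsection{Negative overlaps in an arbitrary system}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1$
and $K_\eps=e^{C/\eps^2}$. For every system $(\nu,y)$, in every dimension, and
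for every $u\ge1$,
\begin{equation}\label{mainbound}
\PP\Big(\Omega(q_{12}\le-\eps)\ge e^{-u}\Big)\le K_\eps\,\frac uy\ ,
\qquad\quad
\langle\one\{q_{12}\le-\eps\}\rangle\le\frac{K_\eps}y\ .
\end{equation}
In particular, these bounds hold with $y=\sqrt{Nx}$ for every Hamiltonian $H_N$
and all $N$, $\beta$ and $x>0$.
\end{theorem}

The dependence on $u$ and $y$ cannot be improved. If $\nu$ is uniform on two
opposite unit vectors, as for a ferromagnet in the limit of strong coupling,
then $\Omega(q_{12}=-1)=1/(2\cosh^2(yz))$. For $1\le u\le y$, the left hand
sides in (\ref{mainbound}) are then of order $u/y$ and $1/y$.

We need two lemmas. The first bounds the free energy of two repelling replicas.
Coupling two replicas \cite{gt,tbook2} and interpolating the correlation between
their disorders \cite{super} are both familiar devices. The point here is that
the derivative along the interpolation has a sign.

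\begin{lemma}\label{repel}
For a system $(\nu,y)$, let $\kappa=\max_{|e|=1}\langle(e\cdot v)^2\rangle$. Then
for every $A\ge0$,
$$
\frac1y\,\E\ln\Omega\big(e^{-Ay\,q_{12}}\big)\le A\,e^{2A^2}\kappa^{1/4}\ .
$$
\end{lemma}
\textbf{Proof} For $\lambda\ge0$ and $g,g'\in\R^n$, put
$$
\Psi_\lambda(g,g')=\ln\iint
e^{y\,(g\cdot v+g'\cdot v'-\lambda\,v\cdot v')}\,\nu(dv)\nu(dv')\ .
$$
Let $p(v,v')$ be the density of the corresponding Gibbs state with respect to
$\nu\otimes\nu$, and let $p_1(v)$, $p_2(v')$ be its marginals. All double
integrals below are against $\nu\otimes\nu$. Let
$\psi(\lambda,t)=\E\Psi_\lambda(g,g')$, where $g,g'$ are jointly Gaussian
standard vectors with $\E g_ig'_j=t\delta_{ij}$. We have to bound
$\psi(A,1)-2\E F$.

Gaussian interpolation gives
$$
\partial_t\psi=\E\sum_i\partial_{g_i}\partial_{g'_i}\Psi_\lambda
=y^2\,\E\iint v\cdot v'\,(p-p_1p_2)\ .
$$
Now $\ln(p/p_1p_2)$ equals $-\lambda y\,v\cdot v'$ plus a function of $v$ plus a
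function of $v'$. Since $p$ and $p_1p_2$ have the same marginals,
$$
-\lambda y\iint v\cdot v'\,(p-p_1p_2)=\iint(p-p_1p_2)\ln\frac p{p_1p_2}\ge0\ .
$$
Therefore
\begin{equation}\label{mono}
\psi(A,1)\le\psi(A,0)\ .
\end{equation}

From now on $g$ and $g'$ are independent. The two conditional densities of $p$
are
$$
p/p_2=\rho_v(g-\lambda v')\ ,\qquad p/p_1=\rho_{v'}(g'-\lambda v)\ .
$$
As $\iint p_1p_2=1$, the Cauchy-Schwarz inequality yields
\begin{align*}
\Big(\E\iint|v\cdot v'|\,p\Big)^2&\le\E\iint(v\cdot v')^2\frac{p^2}{p_1p_2}\\
&=\iint(v\cdot v')^2\ \E\rho_v(g-\lambda v')\ \E\rho_{v'}(g'-\lambda v)\ .
\end{align*}
Shifting the Gaussian variable, we get
$\E\rho_v(g-\lambda v')\le\E[\rho_v(g)e^{-\lambda v'\cdot g}]$, and likewise for
the other factor. So the last integral is at most
$$
\E_0\big[(v\cdot v')^2e^{-\lambda v'\cdot g}e^{-\lambda v\cdot g'}\big]\ ,
$$
where under $\E_0$ the pairs $(g,v)$ and $(g',v')$ are independent, each made of
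the field and one replica of the system $(\nu,y)$. In particular $v'$ is
independent of $g$, so that $\E_0e^{-4\lambda v'\cdot g}\le e^{8\lambda^2}$. The
same holds for $v\cdot g'$. Also
$\E_0(v\cdot v')^4\le\E_0(v\cdot v')^2\le\kappa$. H\"older's inequality with
exponents $2,4,4$ gives the bound $\kappa^{1/2}e^{4\lambda^2}$. Thus
$$
\partial_\lambda\psi(\lambda,0)=-y\,\E\iint v\cdot v'\,p
\le y\,e^{2\lambda^2}\kappa^{1/4}\ .
$$
We integrate over $[0,A]$, and use $\psi(0,0)=2\E F$ and (\ref{mono}). $\Box$

\medskip
The second lemma says that two replicas agree along any single direction. It is
an exponential version of the usual bound on the susceptibility in a Gaussian
field (see for instance \cite{rfim}).

\begin{lemma}\label{direction}
For a system $(\nu,y)$, a unit vector $e$, and $\delta,u>0$,
$$
\PP\Big(\Omega\big(|e\cdot(v^1-v^2)|\ge\delta\big)\ge2e^{-u}\Big)
\le\frac{4u}{\delta^2y}\ .
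$$
\end{lemma}
\textbf{Proof} Let $\theta=2u/(\delta y)$ and
$$
S=F(g+\theta e)+F(g-\theta e)-2F(g)
=\ln\Omega\big(e^{\theta y\,e\cdot(v^1-v^2)}\big)\ .
$$
By convexity $S\ge0$. For every $t$ we have
$\E\,\partial_e^2F(g+te)=\E[(g\cdot e)\,\partial_eF(g+te)]\le y$, and so
$\E S\le\theta^2y$. On the event in the statement, replica symmetry gives
$\Omega(e\cdot(v^1-v^2)\ge\delta)\ge e^{-u}$, hence $S\ge\theta y\delta-u=u$.
Markov's inequality concludes the proof. $\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{main}} Fix $y_0<\infty$ and define
$$
\Pi(\eps)=\sup\ \frac yu\,\PP\Big(\Omega(q_{12}\le-\eps)\ge e^{-u}\Big)\ ,
$$
where the supremum runs over all dimensions, all $\nu$, all $0<y\le y_0$ and all
$u\ge1$. Clearly $\Pi\le y_0$. Set
$$
A=64/\eps\ ,\qquad d=\lceil16A^4e^{8A^2}\rceil\ ,\qquad
D(\eps)=d^2(1+\ln4d)\ .
$$
We claim that for $\eps,\eta\in(0,1]$,
\begin{equation}\label{recursion}
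\Pi(\eps+\eta)\le\frac{D(\eps)}\eta+\frac14\,\Pi(\eps)\ .
\end{equation}
To prove this, fix a system with $y\le y_0$, and $u\ge1$. We may assume $u\le y$,
for otherwise the quantity under the supremum is at most $1$. Embedding $\R^n$
in a larger space, we may also assume $n>d$.

\smallskip
\emph{Step 1: revealing the field along a few directions.} This step is in the
spirit of the pinning and localization arguments of \cite{montanari,eldan}. We
construct random orthonormal vectors $e_1,\dots,e_d$. Let $\mathcal G_i$ be the
$\sigma$-algebra generated by $g\cdot e_1,\dots,g\cdot e_i$, with $\mathcal G_0$
trivial, and let $V_i$ be the span of $e_1,\dots,e_i$. Put
$$
\kappa_i=\max\big\{\E[\,\omega((e\cdot v)^2)\mid\mathcal G_i\,]\ :\
|e|=1,\ e\perp V_i\big\}\ ,
$$
and let $e_{i+1}$ be a $\mathcal G_i$-measurable maximizer. By induction, given
$\mathcal G_i$, the projection of $g$ on $V_i$ is known and its projection on
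$V_i^\perp$ is standard Gaussian. The known part of the field can be absorbed
into $\nu$. Hence, given $\mathcal G_i$, the projection of $\omega$ on
$V_i^\perp$ is again a system of strength $y$, and its parameter $\kappa$ is
$\kappa_i$. Since
$$
\sum_{i=0}^{d-1}\E\kappa_i=\Big\langle\sum_{i=1}^d(e_i\cdot v)^2\Big\rangle\le1\ ,
$$
there is a non-random $j<d$ with $\E\kappa_j\le1/d$. We write $v_\perp$ and
$g_\perp$ for the projections on $V_j^\perp$, and
$q_{12}^\perp=v_\perp^1\cdot v_\perp^2$.

\smallskip
\emph{Step 2: the revealed directions.} The inequality $ab\ge-(a-b)^2/4$ gives
$$
q_{12}\ge q_{12}^\perp-\frac14\sum_{i\le j}\big(e_i\cdot(v^1-v^2)\big)^2\ .
$$
Let $\delta=2\sqrt{\eta/d}$. If $q_{12}\le-\eps-\eta$, then either
$q_{12}^\perp\le-\eps$, or $|e_i\cdot(v^1-v^2)|\ge\delta$ for some $i\le j$. By
Lemma \ref{direction}, applied conditionally on $\mathcal G_{i-1}$ with
$u+\ln4d$ in place of $u$,
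$$
\PP\Big(\Omega\big(|e_i\cdot(v^1-v^2)|\ge\delta\big)\ge\frac{e^{-u}}{2d}\Big)
\le\frac{d\,(u+\ln4d)}{\eta y}\ .
$$
We sum over $i$ and use $e^{-u}/2\ge e^{-2u}$. With
$\mathcal E=\{\Omega(q_{12}^\perp\le-\eps)\ge e^{-2u}\}$, the result is
\begin{equation}\label{split}
\PP\Big(\Omega(q_{12}\le-\eps-\eta)\ge e^{-u}\Big)
\le\frac{D(\eps)}\eta\,\frac uy+\PP(\mathcal E)\ .
\end{equation}

\smallskip
\emph{Step 3: the other directions.} Let
$$
\Delta=\frac1y\ln\Omega\big(e^{-Ay\,q_{12}^\perp}\big)\ .
$$
On $\mathcal E$ we have $\Delta\ge A\eps-2u/y\ge62$. Given $\mathcal G_j$,
$\Delta$ is a $4$-Lipschitz function of $g_\perp$, because its gradient is the
difference of two averages of $v_\perp^1+v_\perp^2$.

Conditionally on $\mathcal G_j$, represent $g_\perp$ as $\sum_{k\ge1}\xi_k$,
where the $\xi_k$ are independent centered Gaussian vectors in $V_j^\perp$ with
covariance $3\cdot4^{-k}$ times the identity. For $k\ge0$ let $\mathcal F_k$ be
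generated by $\mathcal G_j$ and $\xi_1,\dots,\xi_k$. The martingale
$\Delta_k=\E[\Delta\mid\mathcal F_k]$ converges almost surely to $\Delta$.
Define the events
$$
\mathcal E_0=\{\Delta_0>1\}\ ,\qquad
\mathcal E_k=\{\Delta_k-\Delta_{k-1}>30\,k\,2^{-k}\}\quad(k\ge1)\ .
$$
If none of them occurs, then $\Delta\le61$. Hence
$\mathcal E\subset\bigcup_k\mathcal E_k$ up to a null set. Lemma \ref{repel}
gives $\Delta_0\le Ae^{2A^2}\kappa_j^{1/4}$, so that
$$
\PP(\mathcal E_0)\le A^4e^{8A^2}\,\E\kappa_j\le1/16\ .
$$
For $k\ge1$, given $\mathcal F_{k-1}$, the increment $\Delta_k-\Delta_{k-1}$ is a
centered $4$-Lipschitz function of $\xi_k$. By Gaussian concentration,
$$
\PP(\mathcal E_k)\le\exp(-900k^2/96)\le e^{-9k^2}\ .
$$

The event $\mathcal E_k$ belongs to $\mathcal F_k$. Given $\mathcal F_k$, the
unknown part of $g_\perp$ has variance $4^{-k}$ in each direction. The projection
of $\omega$ on $V_j^\perp$ is therefore a system of strength $2^{-k}y$, and by
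the definition of $\Pi$,
$$
\PP(\mathcal E\mid\mathcal F_k)\le\Pi(\eps)\,\frac{2u}{2^{-k}y}\ .
$$
It follows that
$$
\PP(\mathcal E)\le\sum_{k\ge0}\PP(\mathcal E\cap\mathcal E_k)
\le\frac{2u}y\,\Pi(\eps)\Big(\frac1{16}+\sum_{k\ge1}2^ke^{-9k^2}\Big)
\le\frac14\,\Pi(\eps)\,\frac uy\ .
$$
Together with (\ref{split}), this proves (\ref{recursion}).

\smallskip
\emph{Step 4: iteration.} Let $\eps_k=(1+2^{-k})\eps/2$, so that $\eps_0=\eps$
and $\eps_k-\eps_{k+1}=2^{-k-2}\eps$. As $D$ is non-increasing,
(\ref{recursion}) gives
$$
\Pi(\eps_k)\le\frac{2^{k+2}D(\eps/2)}\eps+\frac14\,\Pi(\eps_{k+1})\ .
$$
Since $4^{-k}\Pi(\eps_k)\le4^{-k}y_0\to0$, we conclude that
$\Pi(\eps)\le8D(\eps/2)/\eps\le e^{C/\eps^2}$. This bound does not depend on
$y_0$, so the first inequality in (\ref{mainbound}) is proven. The second follows,
with a larger $C$, from
$$
\langle\one\{q_{12}\le-\eps\}\rangle
=\int_0^\infty\PP\Big(\Omega(q_{12}\le-\eps)\ge e^{-u}\Big)e^{-u}\,du\ ,
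$$
where for $u<1$ we bound the probability by its value at $u=1$. $\Box$

\begin{corollary}\label{negpart}
As $y\to\infty$, $\langle q_{12}^-\rangle\to0$ uniformly over all systems
$(\nu,y)$.
\end{corollary}
\textbf{Proof} We have $\langle q_{12}^-\rangle\le\eps+K_\eps/y$ for every
$\eps\in(0,1]$. $\Box$

\medskip
Any Gaussian term of the Hamiltonian can play the role of the field. For example,
take the Edwards-Anderson model with standard Gaussian couplings on a finite
graph with edge set $E$, and $v=|E|^{-1/2}(\sigma_i\sigma_j)_{ij\in E}$. Then
(\ref{mainbound}) holds for the link overlap, with $y=\beta\sqrt{|E|}$.

\subsection{Strict positivity in a field of fixed strength}

Definition \ref{system} allows us to translate the configurations. This improves
non-negativity to strict positivity.

\begin{theorem}\label{strict}
For every sequence of Hamiltonians $H_N$, every fixed $x>0$ and every
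$0<\eps<1$,
$$
\limsup_{N\to\infty}\,\langle\one\{q_{12}\le\eps\}\rangle_x
\le\frac2{1-\eps}\sqrt{\frac\eps x}\ .
$$
In particular, every limiting law of $q_{12}$ is carried by $(0,1]$.
\end{theorem}
\textbf{Proof} Let $M_a=N^{-1}\sum_iJ_i\sigma_i^a$. Write $g=(J_1,\dots,J_N)$ as
$\sqrt{1-t}\,g'+\sqrt t\,g''$, with $g',g''$ independent standard Gaussian
vectors and $t=N^{-1/2}$. Condition on $H_N$ and on $g'$, with
$|g'|\le2\sqrt N$. The vector
$$
\tilde v=\frac{\sigma-\sqrt\eps\,g'}{3\sqrt N}
$$
lies in the unit ball, and its law under $\omega_x$ is a system of strength
$3\sqrt{Nxt}\to\infty$. Since $|g-g'|^2/N\to0$ and $|g'|^2/N\to1$ in
probability,
$$
9\,\tilde v^1\cdot\tilde v^2=q_{12}-\sqrt\eps\,(M_1+M_2)+\eps+o(1)\ .
$$
By Theorem \ref{main}, the negative part of this quantity tends to zero in
probability. Fix $\delta>0$. Outside an event of vanishing probability,
$q_{12}\le\eps$ therefore implies $\min(M_1,M_2)\le\sqrt\eps+\delta$.

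Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ up to $\sqrt\eps+\delta$ and equal
to $0$ beyond $\sqrt\eps+2\delta$. By replica symmetry,
$$
(1-\eps)\langle\one\{q_{12}\le\eps\}\rangle_x
\le2\langle\chi(M_1)(1-q_{12})\rangle_x+o(1)\ .
$$
Integration by parts in the $J_i$ gives
$$
\sqrt x\,\langle\chi(M_1)(1-q_{12})\rangle_x
=\langle M_1\chi(M_1)\rangle_x-\frac1N\langle\chi'(M_1)\rangle_x
\le\sqrt\eps+2\delta+o(1)\ .
$$
Let $N\to\infty$ and then $\delta\to0$. $\Box$

\subsection{The threshold for spin-flip symmetry breaking}

We now turn to the SK model and to fields that vanish with $N$.

\begin{theorem}\label{threshold}
Consider the SK model with $\beta>1$, and let $x_N\to0$.
\begin{enumerate}
\item[(i)] $\langle q_{12}^-\rangle_{x_N}\to0$ if and only if $Nx_N\to\infty$. In
that case $\liminf\langle q_{12}\rangle_{x_N}\ge(1-1/\beta)^2$.
\item[(ii)] $\liminf\langle q_{12}\rangle_{x_N}>0$ if and only if
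$\liminf Nx_N>0$.
\end{enumerate}
Statement (i) also holds for the uniform field $\sqrt{x_N}\sum_i\sigma_i$.
\end{theorem}
Part (ii) contains Corollary 1 and Theorem 2 of \cite{abd}. Part (i) shows that
the fields considered there are too weak to remove the negative overlaps, and that
any vanishing field of larger order removes them.

\medskip\noindent
\textbf{Proof} Write $y^2=Nx$. Since $\E F\le y^2/2$, Jensen's inequality gives
\begin{equation}\label{jensen}
\E\rho_v(g)\ge e^{-y^2/2}\ ,\qquad \E\rho_v(g)\rho_{v'}(g)\ge e^{-y^2}\ .
\end{equation}
In zero field the law of $q_{12}$ is symmetric, so
$$
\langle q_{12}^-\rangle_x\ge e^{-y^2}\langle q_{12}^-\rangle_0
\ge\tfrac12e^{-y^2}\langle q_{12}^2\rangle_0\ .
$$
By Proposition \ref{known}, the condition $Nx_N\to\infty$ is thus necessary in
(i). It is sufficient by Corollary \ref{negpart}. The lower bound follows from
$q_{12}\ge q_{12}^2-2q_{12}^-$ and Proposition \ref{known}.

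For (ii), condition on the couplings. Put $m=\omega(v)$ and
$R=\E|m|^2=\E\,\Omega(q_{12})$. Integration by parts gives
$\E[g\,m^T]=y\,\E[\omega(vv^T)-mm^T]$. In the Hilbert-Schmidt norm, Bessel's
inequality gives $\|\E[g\,m^T]\|\le\sqrt R$, and clearly
$\|\E[mm^T]\|\le R\le\sqrt R$. By (\ref{jensen}),
$\E\,\omega(vv^T)\ge e^{-y^2/2}\nu(vv^T)$ as quadratic forms. Hence
$$
e^{-y^2/2}\,\|\nu(vv^T)\|\le(1+1/y)\sqrt R\ .
$$
Squaring and averaging over the couplings, we get the first of the inequalities
$$
\frac{y^2e^{-y^2}}{(1+y)^2}\,\langle q_{12}^2\rangle_0
\le\langle q_{12}\rangle_x\le8y^2\ .
$$
The second comes from Proposition \ref{stream} and $\langle q_{12}\rangle_0=0$.
These bounds settle (ii) along subsequences where $Nx_N$ has a finite limit, and
(i) settles it along those where $Nx_N\to\infty$.

It remains to treat the uniform field. By a gauge transformation, the overlaps
have the same law as in a field whose $J_i$ are independent symmetric signs. Then
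(\ref{jensen}) still holds, and only sufficiency needs a proof. Suppose
$Nx_N\to\infty$ and let $k=\min(N,\lceil x_N^{-5/4}\rceil)$, so that
$kx_N\to\infty$ and $kx_N^{3/2}\to0$. For a set $I$ of $k$ sites, put
$q_I=k^{-1}\sum_{i\in I}\sigma_i^1\sigma_i^2$. The third derivative of
$\Omega_{x_N}(q_I^-)$ in each $J_i$ is $O(x_N^{3/2})$. So replacing the $J_i$,
$i\in I$, one at a time by Gaussian variables changes $\langle q_I^-\rangle$ by
$O(kx_N^{3/2})$. After this replacement, given all the other quenched variables,
the law of $k^{-1/2}(\sigma_i)_{i\in I}$ is a system of strength $\sqrt{kx_N}$.
By Corollary \ref{negpart}, $\langle q_I^-\rangle\to0$ uniformly in $I$. Finally
$q_{12}$ is the average of $q_I$ over all $I$, and the negative part is convex.
$\Box$

\section{Critical indices}\label{exp}

This section concerns the SK model in a Gaussian field. Let
$Q=q_{a_1b_1}\cdots q_{a_kb_k}$, with $a_l\ne b_l$, be a monomial of degree $k$.
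The number of replicas that occur in $Q$ an odd number of times is even, and we
call it $2r$. In the terminology of \cite{abd}, $Q$ is filled if $r=0$, fillable
if $r=1$, and unfillable otherwise. By spin-flip symmetry, $\langle Q\rangle_0=0$
unless $r=0$. Put
$$
T_r(w)=\E\tanh^{2r}(z\sqrt w)\ ,\qquad T_0=1\ .
$$

\begin{theorem}\label{critical}
For every monomial $Q$ and every $\delta>0$ there is $\tau_0>0$ such that, for
$0<\tau<\tau_0$ and every positive sequence $x_N\to0$,
$$
\limsup_{N\to\infty}\
\bigg|\frac{\langle Q\rangle_{x_N}}{\tau^k\,T_r(Nx_N\tau)}-1\bigg|\le\delta\ .
$$
If $Q$ is filled, $x_N=0$ is also allowed.
\end{theorem}
Thus, letting $N\to\infty$ and then $\tau\downarrow0$, we have
$$
\langle Q\rangle_{x_N}\sim
\begin{cases}
\tau^k&\text{if }r=0\ ,\\
(2r-1)!!\;y^{2r}\,\tau^{k+r}&\text{if }r\ge1\text{ and }x_N=y^2/N\ ,\\
\tau^k&\text{if }r\ge1\text{ and }Nx_N\to\infty\ .
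\end{cases}
$$
For instance, the index of $\langle q_{12}\rangle$ is $2$ in the fields of
\cite{abd}, and it is $1$ beyond the threshold of Theorem \ref{threshold}.

The exponents in the first line are those of the Parisi theory \cite{mpv}. They
were derived in \cite{abd} by assuming a power law and truncating an expansion.
For bounded $Nx_N$ one could also start from the limit law of \cite{al}. We argue
directly, which covers all vanishing fields at once. A similar crossover in
fields of variance of order $1/N$ is known for the spherical model
\cite{bclw,ls}. The point $\beta=1$ itself, which we do not consider, is treated
in \cite{dh}.

\subsection{Upper bound for the largest overlap}

Fix $1<\beta\le2$ and $x_N\to0$, and pass to a subsequence along which the array
of overlaps converges in law. By the Dovbysh-Sudakov theorem
\cite[Chapter 1]{pbook}, there is a random probability measure $G$ on the unit
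ball of $\ell^2$ such that in the limit $q_{ab}=h^a\cdot h^b$ for $a\ne b$, where
the $h^a$ are sampled independently from $G$. We call $G$ a \emph{limit state},
and write $\langle\cdot\rangle$ for the limiting average. Let $g(h)$ be a centered
Gaussian process with covariance $h\cdot h'$, independent of $G$.

We use the following standard rule (cf.\ \cite{pbook}). Let $Y(\sigma)$ be an
independent centered Gaussian process with covariance $c_Nq_{12}+c_N'$, where
$c_N\to c$ and $c_N'\to0$. Consider
\begin{equation}\label{ratio}
\E\,\frac{\Omega_{x_N}\big(\phi\,\prod_{a\le s}\psi_a(Y(\sigma^a))\big)}
{\omega_{x_N}(\psi_0(Y))^s}\ ,
\end{equation}
where $\phi$ is a continuous function of the overlaps of $s$ replicas, each
$\psi_a$ is $\exp$, $\cosh$ or $\sinh$, and $\psi_0\ne\sinh$. The limit of
(\ref{ratio}) is obtained by replacing $\omega_{x_N}$ with $G$, and each
$\psi_a(Y(\sigma))$, $0\le a\le s$, with
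$e^{-c|h|^2/2}\,\psi_a(\sqrt c\,g(h))$.

To see this, replace $\omega_{x_N}(\psi_0(Y))$ by the empirical mean over $\ell$
further replicas. The two differ by $O(\ell^{-1/2})$ in $L^2$, and both have
bounded negative moments of every order by Jensen's inequality. So (\ref{ratio})
changes by $O(\ell^{-1/2})$, uniformly in $N$. The new expression is the average
of a continuous function of $c_N$, $c_N'$ and finitely many overlaps, and so it
converges. In the limit $Y(\sigma^a)$ becomes
$\sqrt c\,(g(h^a)+\sqrt{1-|h^a|^2}\,z_a)$, with independent standard Gaussian
$z_a$. It remains to let $\ell\to\infty$ and to integrate over the $z_a$.

\begin{lemma}\label{qmax}
There is an absolute constant $C$ such that, for $0<\tau<1/C$, every limit state
is almost surely carried by $\{|h|^2\le\tau+C\tau^{3/2}\}$.
\end{lemma}
\textbf{Proof} Let $\bar q$ be the essential supremum of $|h|^2$ under $\E G$.
Then $|q_{12}|\le\bar q$. Also $q_{12}>\bar q-\delta$ with positive probability
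for each $\delta>0$, since two replicas can fall in the same small ball.

We first show that $\bar q$ is small. At most $4^Ne^{-N(t^2/2+t^4/12)}$ pairs of
configurations have overlap $t$. Hence
$$
\E\sum_{q_{12}=t}e^{-\beta H_N(\sigma^1)-\beta H_N(\sigma^2)}
\le\exp N\Big(2\alpha(1)+2\tau-\frac{t^4}{12}\Big)\ .
$$
We have $\alpha(\beta)\ge\alpha(1)$, and the field changes all weights by a factor
$e^{o(N)}$. Markov's inequality therefore gives $\bar q^4\le24\tau$.

Next we add one spin. In the model with $N+1$ spins, inverse temperature
$\beta\sqrt{1+1/N}$ and field $x_N$, the symmetry between sites shows that
$f(q_{12})(\sigma_{N+1}^1\sigma_{N+1}^2-q_{12})$ has average zero. Take $f\ge0$
continuous, so that up to $o(1)$ we may use the overlap of the first $N$ spins.
Summing over the last spin produces expressions of the form (\ref{ratio}), with
$c_N=\beta^2$ and $c_N'=x_N$. Put
$$
\Sh(h)=e^{-\beta^2|h|^2/2}\sinh\beta g(h)\ ,\qquad
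\Ch(h)=e^{-\beta^2|h|^2/2}\cosh\beta g(h)\ ,
$$
and use a subscript for the replica. In the limit we obtain
\begin{equation}\label{cavity}
\big\langle f(q_{12})\,\E_g\big[U\,G(\Ch)^{-2}\big]\big\rangle=0\ ,\qquad
U=\Sh_1\Sh_2-q_{12}\Ch_1\Ch_2\ .
\end{equation}
In each $L^p$ norm with respect to $g$, both $U$ and $G(\Ch)-1$ are $O(\bar q)$.
Moreover $G(\Ch)\ge e^{-2}$. So we may replace $G(\Ch)^{-2}$ by $3-2G(\Ch)$ inside
$\E_g$, with an error $O(\bar q^3)$. Gaussian integration gives
\begin{align*}
\E_g\Sh_1\Sh_2&=\beta^2q_{12}+O(\bar q^3)\ ,\\
\E_g\Sh_1\Sh_2\Ch_3&=\beta^2q_{12}+\beta^4q_{13}q_{23}+O(\bar q^3)\ ,
\end{align*}
while $\E_g\Ch_1\Ch_2$ and $\E_g\Ch_1\Ch_2\Ch_3$ are $1+O(\bar q^2)$. All the
implied constants are absolute. Thus (\ref{cavity}) becomes
$$
\big|\langle f(q_{12})(\tau q_{12}-\beta^4q_{13}q_{23})\rangle\big|
\le C\bar q^3\langle f(q_{12})\rangle\ .
$$

Choose $f(t)=\max(t-\bar q+\delta,0)$. Where $f(q_{12})>0$ we have
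$|h^1-h^2|^2\le2\delta$, and so $|q_{13}-q_{23}|\le\sqrt{2\delta}$. We replace
$q_{13}q_{23}$ by $q_{13}^2$, apply (\ref{GG}), divide by
$\langle f(q_{12})\rangle>0$, and let $\delta\to0$. Since $\beta>1$, this yields
$$
\bar q^2+m_2\le2\tau\bar q+C\bar q^3\ .
$$
For small $\tau$ the first part of the proof gives $C\bar q\le1/2$, and then
$\bar q\le4\tau$. By (\ref{m2}), $m_2\ge\tau^2-C\tau^3$. Therefore
$(\bar q-\tau)^2\le C\tau^3$. $\Box$

\subsection{The scaling function}

\textbf{Proof of Theorem \ref{critical}} We write $o_\tau(1)$ for a quantity
whose absolute value has upper limit, as $N\to\infty$, bounded by a function of
$\tau$ and $Q$ alone which tends to $0$ with $\tau$. Put $w_N=Nx_N\tau$.

\smallskip
\emph{Step 1: limit states are close to two opposite points.} Let $G$ be a limit
state for any sequence $x_N'\to0$. Put $\hat h=h/\sqrt\tau$ and
$M=G(\hat h\otimes\hat h)$. By Lemma \ref{qmax}, $|\hat h|^2$ and
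$\mathrm{tr}\,M$ are at most $1+C\sqrt\tau$. By Proposition \ref{known},
$$
\E\,\mathrm{tr}\,M^2=m_2/\tau^2\ge1-C\tau\ .
$$
The top eigenvalue of $M$ is at least $\mathrm{tr}\,M^2/(1+C\sqrt\tau)$. So a
corresponding unit eigenvector $e$ satisfies
$\E G((e\cdot\hat h)^2)\ge1-C\sqrt\tau$, and hence also
$\E G(|e\cdot\hat h|)\ge1-C\sqrt\tau$. Let $\varsigma=\pm1$ be the sign of
$e\cdot\hat h$. Since $|\hat h-\varsigma e|^2=|\hat h|^2+1-2|e\cdot\hat h|$, we
get
\begin{equation}\label{twopoint}
\E G\big(|\hat h-\varsigma e|^2\big)\le C\sqrt\tau\ .
\end{equation}

\smallskip
\emph{Step 2: an additive estimate.} We show that
\begin{equation}\label{additive}
\tau^{-k}\langle Q\rangle_{x_N}=T_r(w_N)+o_\tau(1)\ .
\end{equation}
Fix $W>0$, and write $x_N=x_N'+\min(w_N,W)/(N\tau)$. It is enough to work along
subsequences on which $\min(w_N,W)\to w$, the sequence $x_N'$ has a limit state
$G$, and either $w_N\le W$ for all $N$ or $w_N>W$ for all $N$.

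Split the field into two independent parts according to this decomposition of
$x_N$. By the rule for (\ref{ratio}), $\tau^{-k}\langle Q\rangle_{x_N}$ converges
to the average of $\prod_l\hat h^{a_l}\cdot\hat h^{b_l}$ in the state $G$
reweighted by
$$
\exp\big(\sqrt w\,g(\hat h)-w|\hat h|^2/2\big)\ .
$$
Move $\hat h$ to $\varsigma e$ along a segment. Along the way the weights and
their $G$-averages have bounded positive and negative moments in $g$. By
H\"older's inequality, the derivative of the average is thus at most a constant
times $\E G(|\hat h-\varsigma e|)$. By (\ref{twopoint}), the total change is at
most $C_{Q,W}\,\tau^{1/4}$. At the end of the segment the monomial is the product
of the signs of the $2r$ odd replicas. With $z=g(e)$, its average is
$$
\E\tanh^{2r}(b+z\sqrt w)\ ,\qquad\tanh b=G(\varsigma)\ ,
$$
where $b\in[-\infty,\infty]$ is independent of $z$.

Suppose $w_N\le W$. Then $x_N'=0$, so $\E|G(h)|^2=\lim\langle q_{12}\rangle_0=0$,
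and (\ref{twopoint}) gives $\E\tanh^2b\le C\sqrt\tau$. The average over $z$ is a
Lipschitz function of $\tanh b$, with a constant depending on $r$ and $W$. So the
error in (\ref{additive}) is at most $C_{Q,W}\,\tau^{1/4}$ in the limit.

Suppose instead $w_N>W$, so that $w=W$. For every $b$ and every $w'\ge W$,
$$
0\le1-\E_z\tanh^{2r}(b+z\sqrt{w'})
\le\frac1{\sqrt{2\pi w'}}\int_\R\frac{r\,dt}{\cosh^2t}\le\frac r{\sqrt W}\ .
$$
The error in (\ref{additive}) is now at most $C_{Q,W}\,\tau^{1/4}+r/\sqrt W$ in
the limit. Since $W$ is arbitrary, (\ref{additive}) follows.

\smallskip
\emph{Step 3: the relative error.} For $r=0$ there is nothing more to prove. Let
$r\ge1$. Each application of $\mathcal D$ changes the parity of two replicas, so
$\mathcal D^jQ$ contains no filled monomial if $j<r$. By Proposition \ref{stream}
and Taylor's formula, there is $x_N''\in(0,x_N)$ such that
$$
\frac{\langle Q\rangle_{x_N}}{\tau^kw_N^r}
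=\frac{\langle\mathcal D^rQ\rangle_{x_N''}}{r!\,\tau^{k+r}}\ .
$$
The polynomial $\mathcal D^rQ$ is a fixed combination of monomials of degree
$k+r$. We apply (\ref{additive}) to each of them, and note that $T_j(w)\le w$ for
$j\ge1$. This gives
\begin{equation}\label{small}
\frac{\langle Q\rangle_{x_N}}{\tau^kw_N^r}=c_Q+O(w_N)+o_\tau(1)\ ,
\end{equation}
where $c_Q$ and the implied constant depend only on $Q$. On the other hand,
$T_r(w)/w^r=(2r-1)!!+O(w)$. Compare (\ref{small}) with (\ref{additive}) for a
constant sequence $w_N=w$, and let $\tau\to0$ and then $w\to0$. We find
$c_Q=(2r-1)!!$.

Hence, for small $w_*$, the ratio in the theorem is $1+O(w_*)+o_\tau(1)$ on the
indices $N$ with $w_N\le w_*$. On the other indices $T_r(w_N)\ge T_r(w_*)>0$, and
(\ref{additive}) suffices. Choose first $w_*$ and then $\tau_0$. $\Box$

\section{Conclusions and open questions}\label{final}

The non-negativity of the overlap is a property of the Gaussian field alone. It
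holds for every Hamiltonian once $Nx\to\infty$, with a rate that is optimal in this
generality, and the low temperature SK model shows that no weaker field suffices.

Two questions remain open. We have no reason to believe that the constant
$K_\eps=e^{C/\eps^2}$ is optimal: two opposite points of norm $\sqrt\eps$ only
force $K_\eps$ to be at least of order $\eps^{-1/2}$. Also, for the SK model at
fixed $\beta>1$ and $1/N\ll x_N\ll1$, one expects the law of $q_{12}$ to converge
to the Parisi measure. We have determined the sign of the overlap in this range,
and its leading behavior near the critical point, but not its full law.

\end{document}
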